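# Sharp global well-posedness for generalized Onsager dynamics with unbounded operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhu and Li proved global well-posedness for a whole hypothesis class of equations $\partial_tu=-(\mathcal M+\mathcal W)\,\delta V/\delta u$. On the energy space $H^s(\mathbb T^d)$, their hypotheses force $\mathcal M$ and $\mathcal W$ to have order at most $-2s$. We determine the largest order for which such a theorem holds. For local free energies with $s>d/2$ and state-independent multipliers, we prove global well-posedness and the exact energy balance when $\mathcal W$ has order at most $s-d/2$ and $\mathcal M\ge0$ is arbitrary. No ellipticity, dispersion or regularity of the symbols is assumed, and the abstract theorem needs no convolution structure. At every larger order we construct a multiplier for which uniqueness and the energy balance both fail. For state-dependent multipliers, the sharp order is $0$.

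## 1 Introduction

When a governing equation is identified from data, its operators are unknown at the time the analysis is done. A useful well-posedness theorem must therefore hold for every equation that training could return. Sign and growth conditions on a learned symbol are easy to enforce. Curvature and non-resonance conditions, on which dispersive theory relies, are much harder to guarantee.

Li, Zhu and Li [12] proposed such a class-level theory for the generalized Onsager dynamics
$$
\partial_tu=-\mathcal L\,\mu(u),\qquad \mathcal L=\mathcal M+\mathcal W,\qquad \mu=\frac{\delta V}{\delta u},\qquad u(0)=u_{\rm init}\in\mathcal X. \tag{1.1}
$$
Here $\mathcal M$ is symmetric and nonnegative, and $\mathcal W$ is skew-symmetric. Their global well-posedness theorem [12, Theorems 4.1 and 4.3] requires $\mathcal L$ to map all of $\mathcal X^*$ into $\mathcal X$. On $\mathcal X=H^1$ this means that $\mathcal L$ gains two derivatives, which excludes $I$, $-\Delta$ and $\partial_x$.

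In this paper we find how far this requirement can be relaxed. Say that a Fourier multiplier has *order $m$* if its symbol is $O(\langle k\rangle^m)$. For $\mathcal X=H^s(\mathbb T^d)$ with $s>d/2$, and $V=\frac12\|u\|_{\mathcal X}^2+\int F(u)$ with $F$ smooth and bounded below, the results are as follows.

| Multipliers | Covered in [12] | Well-posed here | Counterexample |
|---|---|---|---|
| state-independent | $m\le-2s$ | $m\le s-d/2$, plus any $\mathcal M\ge0$ | every $m>s-d/2$ |
| Lipschitz in the state for the $H^{-s-m}$ norm | $m=-2s$ | $-2s\le m\le0$ | every $m>0$ |

On $H^1(\mathbb T)$, the admissible order of a state-independent $\mathcal W$ thus rises from $-2$ to exactly $1/2$.

The main difficulty is uniqueness at positive order, where the nonlinearity loses derivatives and the linear flow may neither smooth nor disperse. We decompose in time rather than in space. Up to the critical order, solutions have one third of a time derivative in the norm that controls $V'''$. This is the exponent in Onsager's conjecture on energy conservation, and we show that for (1.1) it also yields uniqueness.

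Section 2 reviews earlier work. Section 3 states the hypotheses and their spectral form. Section 4 contains the theorems, and Section 5 concludes. Examples are collected in Appendix A. Every proof sketched in the main text is given in full in Appendix B.

## 2 Related works

The framework of [12] extends OnsagerNet [17] to fields. Later work on learned thermodynamic models concerns energy-stable discretization [10] and exact structure preservation in neural operators [15]. For abstract mixed systems, [11] proves conditional convergence of minimizing movements, and [8] gives existence and selection of energy-variational solutions.

Uniqueness is usually obtained from further structure. For symmetric $\mathcal L$, one uses the metric defined by $\mathcal L^{-1}$, as in the classical theory of implicit evolution equations [7]. For multipliers of order at most $0$, the problem is semilinear. For positive order, the closest results are those of Molinet–Vento [14] and Molinet–Tanaka [13]. In particular, [13] proves unconditional local well-posedness in $H^s(\mathbb T)$, for $s\ge1-\alpha/4$ and $s>1/2$, of KdV-type equations whose dispersion relation satisfies $p'(\xi)\sim\xi^\alpha$ and $p''(\xi)\sim\xi^{\alpha-1}$ with $1\le\alpha\le2$. These results are stronger than ours for those symbols, but do not apply to a symbol known only through its size. To our knowledge, uniqueness for arbitrary symbols of positive order is new, as is the sharpness of both thresholds.

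Several of our tools are borrowed.

- The energy identity uses the commutator argument of Constantin–E–Titi [6], in the endpoint form of [2], applied in time.
- The uniqueness proof regularizes a coefficient at a frequency-dependent time scale, following Colombini–De Giorgi–Spagnolo [5]. It also uses a simple case of Besov sewing [9], which we prove directly.
- The first counterexample is inspired by constant-flux states of dyadic models [4] and by Tao's engineered cascade [16]. Energy arriving from infinite frequency also causes non-uniqueness in [3]. In our example the potential is the usual local cubic one, and only the multiplier is designed.

The existence proof and the positive result for state-dependent operators use standard methods.

## 3 Generalized Onsager principle

### 3.1 Structural hypotheses

Let $\mathcal X$ be a separable real Hilbert space, embedded densely and compactly in a Banach space $\mathcal Y$. We write $J:\mathcal X\to\mathcal X^*$ for the Riesz map, $\|\cdot\|_*$ for the norm of $\mathcal X^*$, and $\langle\cdot,\cdot\rangle$ for the duality pairing.

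**Hypothesis 3.1 (Free energy).** The functional $V(u)=\frac12\|u\|_{\mathcal X}^2+Q(u)$ has bounded sublevel sets, and $Q\in C^2(\mathcal X)$. For $u,v$ in any bounded subset of $\mathcal X$,
$$
\|Q''(u)\|_{\mathcal Y\to\mathcal Y^*}\le C,\qquad \|Q''(u)-Q''(v)\|_{\mathcal Y\to\mathcal Y^*}\le C\|u-v\|_{\mathcal Y}.
$$

Thus $\mu(u)=Ju+Q'(u)$, and $\|Q'(u)-Q'(v)\|_*\le C\|u-v\|_{\mathcal Y}$ on bounded sets. Both $Q$ and $Q'$ map weakly convergent sequences to convergent ones. Hence $V$ is weakly lower semicontinuous and bounded below, and
$$
u_n\rightharpoonup u,\quad \limsup V(u_n)\le V(u)\quad\Longrightarrow\quad u_n\to u\text{ in }\mathcal X. \tag{3.1}
$$

**Hypothesis 3.2 (Dissipation structure).** The operator $\mathcal L:D(\mathcal L)\subset\mathcal X^*\to\mathcal X$ is linear, and $I+J\mathcal L$ maps onto $\mathcal X^*$. There is a nonnegative quadratic form $\Psi$ on a space $\mathcal D$, with $D(\mathcal L)\subset\mathcal D\subset\mathcal X^*$, such that
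$$
\langle\xi,\mathcal L\xi\rangle=\Psi(\xi)\qquad\text{for }\xi\in D(\mathcal L).
$$
The space $\mathcal D$ is complete for the norm $\|\xi\|_{\mathcal D}^2=\|\xi\|_*^2+\Psi(\xi)$.

Here $\Psi$ is the quadratic form of $\mathcal M$. The operator $J\mathcal L$ is maximal monotone. It is therefore closed, and its resolvents $(I+n^{-1}J\mathcal L)^{-1}$ are contractions converging strongly to $I$ [1, Propositions 7.1 and 7.2]. Moreover, for every $\varepsilon>0$,
$$
\|\mathcal L\xi\|_{\mathcal Y}\le\varepsilon\|\mathcal L\xi\|_{\mathcal X}+C_\varepsilon\|\xi\|_*. \tag{3.2}
$$
Otherwise there would be $\xi_n\to0$ with $\|\mathcal L\xi_n\|_{\mathcal X}=1$ and $\|\mathcal L\xi_n\|_{\mathcal Y}>\varepsilon$. The graph is weakly closed, so $\mathcal L\xi_n\rightharpoonup0$, which contradicts compactness.

The last hypothesis replaces the boundedness of $\mathcal L$.

**Hypothesis 3.3 (One-third condition).** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\xi\in D(\mathcal L)$ and $\eta\in\mathcal D$,
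$$
\|\mathcal L\xi\|_{\mathcal Y}\le\varepsilon\|J\mathcal L\xi-\eta\|_*+C_\varepsilon\|\xi\|_*+C_\varepsilon\big(\|\xi\|_{\mathcal D}\|\eta\|_{\mathcal D}\|\mathcal L\xi\|_{\mathcal X}\big)^{1/3}. \tag{3.3}
$$

**Proposition 3.4.** *Under Hypothesis 3.2, either of the following bounds, for all $\xi\in D(\mathcal L)$ and $\eta\in\mathcal D$, implies Hypothesis 3.3:*

*(a)* $\|\mathcal L\xi\|_{\mathcal Y}^3\le C\|\xi\|_*\|\mathcal L\xi\|_{\mathcal X}^2$;

*(b)* $|\langle\eta,\mathcal L\xi\rangle|\le C\|\xi\|_{\mathcal D}\|\eta\|_{\mathcal D}$.

*Proof.* Put $x=\mathcal L\xi$. If $\|Jx-\eta\|_*\ge\frac12\|x\|_{\mathcal X}$, use (3.2). Otherwise $\|x\|_{\mathcal X}\le2\|\eta\|_*$ and $\|x\|_{\mathcal X}^2\le2\langle\eta,x\rangle$. The first inequality with (a), or the second with (b), bounds $\|x\|_{\mathcal Y}$ by the last term of (3.3). ∎

**Definition 3.5.** A *solution* on $[0,T]$ is a weakly continuous map $u:[0,T]\to\mathcal X$ with $\mu(u)\in L^2(0,T;\mathcal D)$ such that, for every $t$,
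$$
\int_0^t\mu(u)\in D(\mathcal L),\qquad u(t)=u_{\rm init}-\mathcal L\int_0^t\mu(u).
$$

No energy inequality is assumed. For multipliers, these are the distributional solutions with bounded energy and finite total dissipation. The latter condition is vacuous when $\mathcal M=0$.

### 3.2 Spectral representation

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry normalized measure. Take $\mathcal X=H^s(\mathbb T^d;\mathbb R)$, $s>0$, with
$$
\|u\|_{\mathcal X}^2=\sum_ka_k|\hat u_k|^2,\qquad a_k=a_{-k}\asymp\langle k\rangle^{2s}.
$$
A symbol $\ell_k=M_k+\mathrm iW_k$ is *admissible* if $M_k=M_{-k}\ge0$ and $W_k=-W_{-k}\in\mathbb R$. We give the multiplier $\mathcal L$ its maximal domain and set $\Psi(\xi)=\sum_kM_k|\hat\xi_k|^2$.

**Theorem 3.6.** *Every admissible symbol satisfies Hypothesis 3.2. It satisfies Hypothesis 3.3 with $\mathcal Y=H^r$, $r<s$, provided that*
$$
|W_k|\le C\langle k\rangle^{s-3r}\big(1+\langle k\rangle^{2s}M_k\big). \tag{3.4}
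$$

*Proof.* Since $|1+a_k\ell_k|\ge\max(1,a_k|\ell_k|)$, the operator $I+J\mathcal L$ is onto. The space $\mathcal D$ is the weighted $\ell^2$ space with weights $d_k=a_k^{-1}+M_k$. This gives the first claim.

By (3.4), $|\ell_k|\le C\langle k\rangle^{3s-3r}d_k$. Put $x=\mathcal L\xi$. On the modes where $a_k|\hat x_k|\le2|\hat\eta_k|$,
$$
\langle k\rangle^{3r}|\hat x_k|^3\le 2\langle k\rangle^{3r}|\ell_k\hat\xi_k|\,a_k^{-1}|\hat\eta_k|\,|\hat x_k|\le C\,\big(d_k^{1/2}|\hat\xi_k|\big)\big(d_k^{1/2}|\hat\eta_k|\big)\big(a_k^{1/2}|\hat x_k|\big).
$$
Raise this to the power $2/3$, sum, and apply Hölder's inequality. These modes are then bounded by the last term of (3.3).

On the other modes, $a_k|\hat x_k|\le2|a_k\hat x_k-\hat\eta_k|$. Those with $|k|>n$ contribute at most $Cn^{r-s}\|Jx-\eta\|_*$ to $\|x\|_{H^r}$. Those with $|k|\le n$ contribute at most $C_n\|\xi\|_*$. Take $n$ large. ∎

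Suppose that $s>d/2$ and $Q=\int F(u)$, with $F\in C^3$ bounded below. The embeddings $H^s\subset L^\infty$ and $H^{d/6}\subset L^3$ give Hypothesis 3.1 with $r=d/6$. Condition (3.4) then admits every $\mathcal W$ of order $s-d/2$, together with every $\mathcal M\ge0$.

## 4 Theoretical analysis

### 4.1 Global well-posedness

**Theorem 4.1 (Global existence).** *Under Hypotheses 3.1 and 3.2, every $u_{\rm init}\in\mathcal X$ has a global solution satisfying*
$$
V(u(t))+\int_0^t\Psi(\mu(u))\le V(u_{\rm init})\qquad(t\ge0). \tag{4.1}
$$

*Proof sketch.* Replace $\mathcal L$ by its Yosida approximation, and use (3.2) to pass to the limit. See Appendix B.1. ∎

The next theorem is our main result.

**Theorem 4.2 (Uniqueness, energy balance and continuous dependence).** *Under Hypotheses 3.1–3.3, the solution is unique on every interval $[0,T]$. It belongs to $C([0,\infty);\mathcal X)$ and satisfies*
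$$
V(u(t))+\int_0^t\Psi(\mu(u))=V(u_{\rm init})\qquad(t\ge0). \tag{4.2}
$$
*The map $u_{\rm init}\mapsto u$ is continuous from $\mathcal X$ to $C([0,T];\mathcal X)$. For multipliers, the Fourier–Galerkin approximations converge to $u$ in $C([0,T];\mathcal X)$.*

*Proof sketch.* Hypothesis 3.3 gives each solution $1/3$ of a time derivative in $L^3(\mathcal Y)$. We measure the time primitive of the difference of two solutions in $C^{1/2}(\mathcal X)$. The same hypothesis gives this primitive $5/6$ of a derivative in $L^3(\mathcal Y)$. At time scale $h$, its energy has size $h$, and the flux has size $h^{-1}h^{1/3}h^{5/6}h^{5/6}=h$. The constant in the flux is small on short intervals, so the difference vanishes. See Appendix B.2. ∎

### 4.2 Asymptotic behavior

The invariance principle of [12, Theorem 4.5] extends to the larger class.

**Theorem 4.3.** *Under Hypotheses 3.1–3.3, the $\omega$-limit set in $\mathcal Y$ of every trajectory is nonempty, compact and positively invariant. Each of its elements $\varphi$ satisfies $\Psi(\mu(\varphi))=0$. For a multiplier with all $M_k>0$, it therefore consists of critical points of $V$.*

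The proof is in Appendix B.3.

### 4.3 State-dependent operators

In the setting of Section 3.2, now let $\ell_k(u)$ be admissible for each $u$. A solution is a weakly continuous $\mathcal X$-valued map satisfying $\partial_t\hat u_k=-\ell_k(u)\hat\mu_k$ in integrated form for every $k$. In (4.2), the form $\Psi$ is built from $M_k(u)$.

**Theorem 4.4.** *Let $m\ge-2s$, and let $V=\frac12\|u\|_{\mathcal X}^2+Q$ be $C^1$ with bounded sublevel sets. Suppose that, on bounded subsets of $\mathcal X$,*
$$
|\ell_k(u)|\le C\langle k\rangle^m,\qquad|\ell_k(u)-\ell_k(v)|\le C\langle k\rangle^m\|u-v\|_{H^{-s-m}}, \tag{4.3}
$$
$$
\|Q'(u)-Q'(v)\|_*\le C\|u-v\|_{H^{-s-m}}. \tag{4.4}
$$
*Then (1.1) has a unique global solution. It is continuous in $\mathcal X$, satisfies (4.2), and depends continuously on $u_{\rm init}\in\mathcal X$ in $C([0,T];\mathcal X)$. For data in a bounded set,*
$$
\|u(t)-v(t)\|_{H^{-s-m}}\le \mathrm e^{Ct}\|u(0)-v(0)\|_{H^{-s-m}}. \tag{4.5}
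$$

The proof is in Appendix B.4. The case $m=-2s$ is the theorem of [12] on $H^s$, without its $L^2$-Lipschitz hypothesis. For $Q=\int F(u)$ with $F$ smooth and $s>d/2$, condition (4.4) holds for all $m\le0$, because multiplication by an $H^s$ function is bounded on $H^{-s}$.

### 4.4 Sharpness of the thresholds

In this subsection, $s>d/2$ and $V=\frac12\|u\|_{\mathcal X}^2+\int F(u)$. The function $F$ is smooth, bounded below, and equal to $z^3/3$ near $z=0$.

**Theorem 4.5.** *For every $m>s-d/2$, there are a state-independent admissible symbol of order $m$ and a time-periodic solution $u\in C(\mathbb R;\mathcal X)$ along which $V(u)$ and $\Psi(\mu(u))$ are constant, with*
$$
0<\Psi(\mu(u))<\infty.
$$
*The norm $\|u\|_{\mathcal X}$ can be made arbitrarily small. In particular, both (4.2) and uniqueness fail on every interval $[0,T]$.*

*Proof sketch.* We place blocks of Fourier modes at $|k|\approx\rho^j$ and let them oscillate at frequency $2^j$. Resonant triads carry energy from infinite frequency down to these blocks, where it is dissipated. Frozen modes relay it between blocks of equal time frequency. Finite energy requires $\rho^{3s-d/2}<2$, and order $m$ requires $2\le\rho^{2s+m}$. See Appendix B.5. ∎

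**Theorem 4.6.** *For every $m>0$, there is an admissible symbol satisfying (4.3) for which two different solutions in $C([0,T];\mathcal X)$ have the same datum, for some $T>0$. Both satisfy (4.2). One can take $W_k=0$, with each $M_k$ a smooth function of the mean of $u$ alone.*

The proof is in Appendix B.6.

## 5 Conclusion

For local free energies on $H^s(\mathbb T^d)$ with $s>d/2$, the class of state-independent multipliers of order $m$ is well-posed exactly when $m\le s-d/2$. For the state-dependent class (4.3), the threshold is $m=0$. Both conditions can be built into a spectral parameterization.

The classical KdV equation has $s=d=m=1$ and lies outside Theorem 4.2. By Theorem 4.5, no theorem with the same conclusions and based only on sign and order can include it. The periodic solution in that theorem has constant energy but violates (4.1). We do not know whether (4.1) restores uniqueness above the threshold for state-independent operators.

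## Appendix A. Examples

**Example A.1 (Spectral OnsagerNet energies).** Take $\mathcal X=H^1(\mathbb T)$ and $Q=\int F(u)+V_2(u)$. Let $F$ and $V_2$ be smooth and bounded below, with $V_2$ depending on finitely many Fourier coefficients. Theorem 4.2 applies whenever
$$
|W_k|\le C\langle k\rangle^{1/2}\big(1+\langle k\rangle^2M_k\big).
$$
This includes Allen–Cahn, Cahn–Hilliard, and every conservative multiplier of order $1/2$. It also includes $\mathcal W=\partial_x$ if $M_k\ge c|k|^{-3/2}$ for $k\ne0$.

**Example A.2 (Rough dispersion).** Let $d=1$, $s\ge3/2$ and $\mathcal L=\partial_x$, with $F\in C^3$ bounded below. Then $\partial_tu+\partial_x(Ju+F'(u))=0$ is unconditionally globally well-posed in $H^s$ for every even symbol $a_k\asymp\langle k\rangle^{2s}$ of $J$.

**Example A.3 (No convolution structure).** In Example A.1, let $\mathcal L$ act on each dyadic block $2^j\le|k|<2^{j+1}$ by an arbitrary real skew-symmetric operator of $L^2$ norm at most $C2^{j/2}$. Hypothesis 3.2 holds block by block, with $\Psi=0$. Proposition 3.4(a) follows from $\|x\|_{H^{1/6}}^3\le\|x\|_{H^{-3/2}}\|x\|_{H^1}^2$. The same construction works on an interval, with Dirichlet or Neumann eigenfunctions.

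## Appendix B. Detailed proofs

### B.1 Proof of Theorem 4.1

**Lemma B.1.** *Assume Hypotheses 3.1 and 3.2. Let $\mathcal R_n$ be linear contractions of $\mathcal X^*$ converging strongly to $I$. Let $u_n:[0,\infty)\to\mathcal X$ be weakly continuous, with $u_n(0)\rightharpoonup u_{\rm init}$. Suppose that $\xi_n=\mathcal R_n\mu(u_n)\in L^2_{\rm loc}([0,\infty);\mathcal D)$ and*
$$
u_n(t)=u_n(0)-\mathcal L\int_0^t\xi_n,\qquad V(u_n(t))+\int_0^t\Psi(\xi_n)\le V(u_n(0)). \tag{B.1}
$$
*Then a subsequence converges in $C([0,T];\mathcal Y)$, for every $T$, to a solution $u$. Along it, whenever $t_n\to t$,*
$$
u_n(t_n)\rightharpoonup u(t),\qquad\int_0^t\Psi(\mu(u))\le\liminf_n\int_0^{t_n}\Psi(\xi_n). \tag{B.2}
$$

*Proof.* By (B.1), $u_n$ is uniformly bounded in $\mathcal X$, and $\xi_n$ is bounded in $L^\infty(0,T;\mathcal X^*)\cap L^2(0,T;\mathcal D)$. By (3.2),
$$
\|u_n(t)-u_n(t')\|_{\mathcal Y}\le C\varepsilon+C_\varepsilon|t-t'|.
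$$
The Arzelà–Ascoli theorem gives a subsequence with a weakly continuous limit $u$, and the first part of (B.2).

The adjoints of $\mathcal R_n$ also converge strongly to $I$, since $\|\mathcal R_n^*\eta-\eta\|_*^2\le2\|\eta\|_*^2-2(\eta,\mathcal R_n\eta)_*$. Hence $\xi_n(t)\rightharpoonup\mu(u(t))$ for every $t$. It follows that $\xi_n\rightharpoonup\mu(u)$ in $L^2(0,T;\mathcal D)$. Weak closedness of the graph gives the equation. Lower semicontinuity on $[0,t']$, with $t'\uparrow t$, gives the rest of (B.2). ∎

Now take $\mathcal R_n=(I+n^{-1}J\mathcal L)^{-1}$. The operator $\mathcal L\mathcal R_n=nJ^{-1}(I-\mathcal R_n)$ is bounded, and
$$
\langle\eta,\mathcal L\mathcal R_n\eta\rangle=\Psi(\mathcal R_n\eta)+n^{-1}\|\mathcal L\mathcal R_n\eta\|_{\mathcal X}^2.
$$
The equation $\partial_tu_n=-\mathcal L\mathcal R_n\mu(u_n)$ has a right side that is Lipschitz on bounded sets. Its solution with datum $u_{\rm init}$ satisfies (B.1), so it is bounded and global. Lemma B.1 yields a solution satisfying (4.1). ∎

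### B.2 Proof of Theorem 4.2

We write
$$
\delta_hf(t)=f(t)-f(t-h),\qquad A_hf(t)=\frac1h\int_{t-h}^tf.
$$
Every solution on $[0,T]$ is bounded in $\mathcal X$ and continuous in $\mathcal Y$. Constants may depend on this bound.

**Step 1: time regularity.** Let $u$ be a solution and $\mu=\mu(u)$. Apply (3.3) with $\xi=-hA_h\mu(t)$ and $\eta=\delta_h\mu(t)$. Then $\mathcal L\xi=\delta_hu$, and
$$
\|J\mathcal L\xi-\eta\|_*=\|\delta_hQ'(u)\|_*\le C\|\delta_hu\|_{\mathcal Y}.
$$
For small $\varepsilon$ this term is absorbed. Cubing and integrating gives
$$
\int_h^T\|\delta_hu\|_{\mathcal Y}^3\le CTh^3+Ch\,\|\mu\|_{L^2(0,T;\mathcal D)}\|\delta_h\mu\|_{L^2(h,T;\mathcal D)}. \tag{B.3}
$$
Translations are continuous in $L^2$, so the right side is $o(h)$.

**Step 2: the difference of two solutions.** Let $u,v$ be solutions with the same datum, extended by that datum to $t<0$. In Steps 2–5 we take $0<h\le T\le1$. Time norms are over $(0,T)$, and constants are independent of $h$ and $T$. Backward shifts and $A_h$ do not increase these norms on functions that vanish for $t<0$.

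Set
$$
w=u-v,\quad U=\int_0^tw,\quad Z=\int_0^t\big(\mu(u)-\mu(v)\big),\quad K=\int_0^1Q''(v+\tau w)\,d\tau.
$$
Then $w=-\mathcal LZ$ and $Z=JU+\int_0^tKw$. The operators $K(t):\mathcal Y\to\mathcal Y^*$ are symmetric, uniformly bounded, and norm continuous in $t$.

Put $p_h=A_h\delta_hU$ and $q_h=A_h\delta_hZ$. A closed operator commutes with Bochner integrals, so
$$
\partial_tp_h=h^{-1}\delta_h^2U=-\mathcal Lq_h. \tag{B.4}
$$
With suprema over $0<h\le T$, define
$$
\kappa=\sup_h\frac{\|\delta_hK\|_{L^3(\mathcal Y\to\mathcal Y^*)}}{h^{1/3}},\qquad N=\sup_h\frac{\|\delta_hU\|_{L^3\mathcal Y}}{h^{5/6}},
$$
$$
E=\sup_h\,h^{-1/2}\Big[\|p_h\|_{L^\infty\mathcal X}+\Big(\int_0^T\Psi(q_h)\Big)^{1/2}\Big].
$$
Both $N$ and $E$ are finite, because $\partial_tU\in L^\infty\mathcal X$ and $\partial_tZ\in L^2\mathcal D$.

By (B.3),
$$
\frac1h\int_0^T\|\delta_hu\|_{\mathcal Y}^3\le\sup_{t\le T}\|u(t)-u_{\rm init}\|_{\mathcal Y}^3+CT^3+C\|\mu(u)\|_{L^2\mathcal D}^2,
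$$
and the same holds for $v$. Hypothesis 3.1 therefore gives
$$
\kappa\to0\quad\text{as }T\to0. \tag{B.5}
$$

**Step 3: freezing the coefficient.** Write
$$
\delta_hZ=J\delta_hU+K\delta_hU+R_h,\qquad R_h(t)=\int_{t-h}^t\big(K(\tau)-K(t)\big)w(\tau)\,d\tau. \tag{B.6}
$$
Splitting the interval of integration gives
$$
R_{2h}(t)=R_h(t)+R_h(t-h)-\delta_hK(t)\,\delta_hU(t-h).
$$
By Hölder's inequality, $\phi(h)=h^{-1}\|R_h\|_{L^{3/2}\mathcal Y^*}$ satisfies $\phi(2h)\le\phi(h)+\frac12\kappa Nh^{1/6}$. Uniform continuity of $K$ gives $\phi(h)\to0$ as $h\to0$. Summing over dyadic scales,
$$
\|R_h\|_{L^{3/2}\mathcal Y^*}\le C\kappa Nh^{7/6}. \tag{B.7}
$$

**Step 4: $N\le CE$ for small $T$.** Let $f$ be continuous with values in a Banach space, and zero for $t\le0$. We have $A_h-A_{2h}=\frac12A_h\delta_h$. With $h_n=2^{-n}h$, it follows that
$$
f-A_hf=\tfrac12\sum_{n\ge1}A_{h_n}\delta_{h_n}f,\qquad\delta_hf=A_h\delta_hf+\delta_h(f-A_hf).
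$$
Hence, for $1\le p\le\infty$,
$$
\sup_hh^{-1/2}\|\delta_hf\|_{L^p}\le C\sup_hh^{-1/2}\|A_h\delta_hf\|_{L^p}. \tag{B.8}
$$
In particular, $\|\delta_hU\|_{L^\infty\mathcal X}\le CEh^{1/2}$.

Put $E_1=E+\kappa N$. Apply $A_h$ to (B.6), and use (B.7) with $\|A_hR_h\|_{L^\infty}\le h^{-2/3}\|R_h\|_{L^{3/2}}$. This gives $\|q_h\|_{L^\infty\mathcal X^*}\le CE_1h^{1/2}$. By the definition of $E$, also $\|q_h\|_{L^2\mathcal D}\le CE_1h^{1/2}$. Then (B.8) yields
$$
\|\delta_hZ\|_{L^\infty\mathcal X^*}+\|\delta_hZ\|_{L^2\mathcal D}\le CE_1h^{1/2}. \tag{B.9}
$$
Returning to (B.6), we find $\|R_h\|_{L^\infty\mathcal X^*}\le CE_1h^{1/2}$. Interpolation with (B.7) gives
$$
\|R_h\|_{L^3\mathcal X^*}\le\|R_h\|_{L^\infty\mathcal X^*}^{1/2}\|R_h\|_{L^{3/2}\mathcal X^*}^{1/2}\le CE_1h^{5/6}.
$$

Now apply (3.3) with $\xi=-hq_h$ and $\eta=\delta_h^2Z$. By (B.4) and (B.6), $\mathcal L\xi=\delta_h^2U$ and $J\mathcal L\xi-\eta=-\delta_h(K\delta_hU+R_h)$. The preceding bounds give
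$$
\|J\mathcal L\xi-\eta\|_{L^3\mathcal X^*}\le C(N+E_1)h^{5/6},\qquad\|\xi\|_{L^3\mathcal X^*}\le CE_1h^{3/2},
$$
$$
\|\xi\|_{L^2\mathcal D}\,\|\eta\|_{L^2\mathcal D}\,\|\mathcal L\xi\|_{L^\infty\mathcal X}\le CE_1^3h^{5/2}.
$$
Taking the $L^3$ norm in (3.3), we obtain
$$
\|\delta_h^2U\|_{L^3\mathcal Y}\le(C\varepsilon N+C_\varepsilon E_1)h^{5/6},
$$
where $C$ is independent of $\varepsilon$.

Finally, $2\delta_h=\delta_{2h}+\delta_h^2$. The bound $\|\delta_{2h}U\|_{L^3\mathcal Y}\le N(2h)^{5/6}$ also holds when $2h>T$, since then $\delta_{2h}U=\delta_TU$ on $[0,T]$. Therefore
$$
(2-2^{5/6})N\le C\varepsilon N+C_\varepsilon(E+\kappa N).
$$
Fix $\varepsilon$ small and then use (B.5). For all small $T$ we get $N\le CE$, and hence $E_1\le CE$.

**Step 5: uniqueness.** Put $K_h=A_hK$. Averaging (B.6) gives $q_h=Jp_h+K_hp_h+r_h$, where
$$
r_h(t)=A_hR_h(t)+\frac1h\int_0^h\big(K(t-\sigma)-K_h(t)\big)\delta_hU(t-\sigma)\,d\sigma.
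$$
We have $\|K(\cdot-\sigma)-K_h\|_{L^3}\le\kappa h^{1/3}$ for $0\le\sigma\le h$. Together with (B.4) and (B.7), this gives
$$
\|r_h\|_{L^{3/2}\mathcal Y^*}\le C\kappa Nh^{7/6},\qquad\|\partial_tp_h\|_{L^3\mathcal Y}\le2Nh^{-1/6},
$$
$$
\|\partial_tK_h\|_{L^3}\le\kappa h^{-2/3},\qquad\|p_h\|_{L^3\mathcal Y}\le Nh^{5/6}.
$$
By (B.4), $\langle q_h,\partial_tp_h\rangle=-\Psi(q_h)$. Since $K_h$ is symmetric and $p_h(0)=0$, integration gives
$$
\frac12\|p_h(t)\|_{\mathcal X}^2+\int_0^t\Psi(q_h)=-\frac12\langle K_hp_h,p_h\rangle(t)+\int_0^t\Big(\frac12\langle(\partial_tK_h)p_h,p_h\rangle-\langle r_h,\partial_tp_h\rangle\Big).
$$
The integral on the right is at most $C\kappa N^2h$.

For the remaining term, note that $p_h=hA_h^2w=-\mathcal L(hA_h^2Z)$. By (B.9) with $h=T$, we have $\|Z\|_{L^\infty\mathcal X^*}\le CET^{1/2}$. So (3.2) gives, for any new $\varepsilon>0$,
$$
\|p_h\|_{L^\infty\mathcal Y}\le(\varepsilon+C_\varepsilon T)Eh^{1/2}.
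$$
Dividing the identity by $h$ and taking suprema, we arrive at
$$
E^2\le C\big[\kappa+(\varepsilon+C_\varepsilon T)^2\big]E^2.
$$
Choose $\varepsilon$ small, and then $T$ small. This forces $E=0$, so $U=0$ and $u=v$ on $[0,T]$. The set of times up to which $u$ and $v$ agree is closed, by weak continuity, and the argument can be restarted at any such time. Uniqueness follows.

**Step 6: energy balance.** By uniqueness, $u(t_0+\cdot)$ is the solution given by Theorem 4.1 for the datum $u(t_0)$. Thus $V(u)$ is nonincreasing, and (3.1) shows that $u$ is right-continuous in $\mathcal X$.

Let a bar denote the average over $[t,t+h]$. Then $\bar u$ is Lipschitz in $\mathcal X$ and $\partial_t\bar u=-\mathcal L\bar\mu$. Hence, almost everywhere,
$$
\frac d{dt}V(\bar u)+\Psi(\bar\mu)=\big\langle Q'(\bar u)-\overline{Q'(u)},\,\partial_t\bar u\big\rangle.
$$
Expand $Q'(u(t+\sigma))$ around $\bar u(t)$. The linear term averages to zero. By Hypothesis 3.1, the right side is bounded in modulus by
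$$
C\|\partial_t\bar u\|_{\mathcal Y}\;\frac1h\int_0^h\|u(t+\sigma)-\bar u(t)\|_{\mathcal Y}^2\,d\sigma.
$$
For any fixed $T$, the integral of this over $(0,T)$ is at most
$$
Ch^{-1}\sup_{0<\sigma\le h}\|u(\cdot+\sigma)-u\|_{L^3(0,T;\mathcal Y)}^3,
$$
which tends to zero by (B.3). Moreover, $\bar\mu\to\mu$ in $L^2(0,T;\mathcal D)$, and right-continuity gives $\bar u(t)\to u(t)$ in $\mathcal X$ for every $t$. This proves (4.2). So $V(u)$ is continuous, and (3.1) gives $u\in C([0,\infty);\mathcal X)$.

**Step 7: continuous dependence.** Let $u_n$ be as in Lemma B.1, with $u_n(0)\to u_{\rm init}$ strongly. By uniqueness, the whole sequence converges to $u$ and satisfies (B.2). If $t_n\to t$, then (B.1), (B.2) and (4.2) give
$$
\limsup_nV(u_n(t_n))\le V(u_{\rm init})-\int_0^t\Psi(\mu(u))=V(u(t)).
$$
By (3.1), $u_n(t_n)\to u(t)$ in $\mathcal X$. Hence $u_n\to u$ in $C([0,T];\mathcal X)$. Taking $\mathcal R_n=I$ gives continuous dependence. Taking the Fourier projections gives convergence of the Galerkin approximations. ∎

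### B.3 Proof of Theorem 4.3

The trajectory is bounded in $\mathcal X$, so its $\omega$-limit set in $\mathcal Y$ is nonempty and compact. Let $t_n\to\infty$ and $u(t_n)\rightharpoonup\varphi$. By Lemma B.1 and uniqueness, $u(t_n+\cdot)$ converges to the solution $v$ with datum $\varphi$. This gives positive invariance.

Since $\int_0^\infty\Psi(\mu(u))<\infty$, (B.2) gives $\Psi(\mu(v))=0$ almost everywhere. The norms of $\mathcal D$ and $\mathcal X^*$ agree on the null space of $\Psi$, so that space is closed, and hence weakly closed, in $\mathcal X^*$. Weak continuity of $\mu(v)$ now gives $\Psi(\mu(\varphi))=0$. ∎

### B.4 Proof of Theorem 4.4

The difference $w$ of two solutions satisfies $\partial_t\hat w_k=-a_k\ell_k(u)\hat w_k+\hat f_k$, where
$$
f=-\mathcal L(u)\big(Q'(u)-Q'(v)\big)-\big(\mathcal L(u)-\mathcal L(v)\big)\mu(v),\qquad\|f\|_{H^{-s-m}}\le C\|w\|_{H^{-s-m}}.
$$
Since $\operatorname{Re}\ell_k\ge0$, we have $|\hat w_k(t)|\le|\hat w_k(0)|+\int_0^t|\hat f_k|$. The Minkowski and Grönwall inequalities give uniqueness and (4.5), with a constant depending on a bound for the solutions in $\mathcal X$. Such a bound will follow from (4.2).

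If $m=-2s$, the right side of (1.1) is Lipschitz on bounded subsets of $\mathcal X$. The Picard–Lindelöf theorem and the chain rule then give all the claims. This argument works in any Banach space and needs no convolution structure, so it also recovers the theorem of [12] in its original generality.

Let $m>-2s$. The truncated symbols $\ell_k\mathbf 1_{|k|\le n}$ fall under the previous case. Their solutions are uniformly bounded in $H^s$ and uniformly Lipschitz in time in $H^{-s-m}$. A subsequence converges in $C([0,T];H^{-s-m})$ for every $T$, and (4.3)–(4.4) show that the limit $u$ is a solution.

By (4.4), $\zeta=Q'(u)$ is Lipschitz in time with values in $\mathcal X^*$. Also,
$$
\partial_t\hat\mu_k=-a_k\ell_k(u)\hat\mu_k+\partial_t\hat\zeta_k.
$$
Thus $\sup_{t\le T}|\hat\mu_k|\le|\hat\mu_k(0)|+\int_0^T|\partial_t\hat\zeta_k|$, which is square summable with weights $a_k^{-1}$. It follows that $\mu\in C([0,T];\mathcal X^*)$ and $u\in C([0,T];\mathcal X)$.

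Multiply the last equation by $a_k^{-1}\overline{\hat\mu_k}$, take real parts, integrate and sum. Using $\mu=Ju+\zeta$, we get
$$
\Big[\tfrac12\|u\|_{\mathcal X}^2+\langle\zeta,u\rangle\Big]_0^t+\int_0^t\Psi(\mu)=\int_0^t\langle\partial_t\zeta,u\rangle.
$$
The increment of $\langle\zeta,u\rangle-Q(u)$ over $[t_1,t_2]$ differs from $\langle\zeta(t_2)-\zeta(t_1),u(t_2)\rangle$ by at most
$$
C\|u(t_2)-u(t_1)\|_{H^{-s-m}}\|u(t_2)-u(t_1)\|_{\mathcal X}=o(t_2-t_1),
$$
uniformly on $[0,T]$. Summing over fine partitions gives $\int_0^t\langle\partial_t\zeta,u\rangle=[\langle\zeta,u\rangle-Q(u)]_0^t$, which proves (4.2). Continuous dependence in $\mathcal X$ follows as in Step 7 above, with (4.5) and Fatou's lemma supplying (B.2). ∎

### B.5 Proof of Theorem 4.5

Since $1<3s-d/2<2s+m$, there is a transcendental $\rho\in(1,2)$ with
$$
\rho^{3s-d/2}<2<\rho^{2s+m}. \tag{B.10}
$$

**Step 1: centers.** Consider the set
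$$
\Gamma=\{\pm\rho^j,\ \pm2\rho^{j-1},\ \pm(2-\rho)\rho^{j-1}:j\in\mathbb Z\}.
$$
The listed numbers are distinct. Up to sign and order, the only relations $c_1+c_2+c_3=0$ in $\Gamma$ are
$$
\rho^j+\rho^j=2\rho^j,\qquad\rho^j+(2-\rho)\rho^{j-1}=2\rho^{j-1}. \tag{B.11}
$$
Indeed, any such relation is an identity of Laurent polynomials. Evaluating at $\rho=1$ shows that it expresses some $2\rho^c$ as a sum of two terms of the form $\rho^a$ or $(2-\rho)\rho^b$. Two terms of the second form have a negative leading coefficient. The other two cases give (B.11).

There is $\delta>0$ with the following property. If $c_i\in\Gamma$ and $|c_1+c_2+c_3|\le3\delta\max|c_i|$, then either two of the $c_i$ cancel or $c_1+c_2+c_3=0$.

To see this, rescale by a power of $\rho$ so that $|c_1|\in[1,\rho)$ and $|c_1|\ge|c_2|\ge|c_3|$. For $\delta\le1/9$ we have $|c_2|\ge1/3$, which leaves finitely many pairs $(c_1,c_2)$. If $c_1+c_2\ne0$, a punctured neighborhood of $-(c_1+c_2)$ avoids $\Gamma$. This proves the property. Decreasing $\delta$, we may also assume that the intervals $[c-\delta|c|,c+\delta|c|]$, $c\in\Gamma$, are disjoint.

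**Step 2: blocks.** Let $\Box(n)=\{k\in3\mathbb Z^d:|k|_\infty\le3n\}$, and let $p_j$ be a point of $(1+3\mathbb Z)\mathbf e_1$ nearest to $\rho^j\mathbf e_1$. Put $w_j=\lfloor\varepsilon\rho^j\rfloor$ and $v_j=\lfloor j^{-2}\rho^j\rfloor$. Define
$$
P_j=p_j+\Box(w_j)\qquad(j\ge j_0),
$$
$$
B_j=2p_{j-1}+\Box(v_j),\qquad G_j=2p_{j-1}-p_j+\Box(w_j-v_j-v_{j+1})\qquad(j>j_0).
$$
Fix $\varepsilon$ small and take $j_0$ large. Then every point of $P_j$, $B_j$ or $G_j$ lies within $\delta c$ of $c\,\mathbf e_1$, where $c=\rho^j$, $2\rho^{j-1}$ or $(2-\rho)\rho^{j-1}$, respectively. In particular, the blocks and their negatives are disjoint.

Suppose that three points of these sets sum to zero. Two of them cannot lie in opposite blocks: their sum would belong to $3\mathbb Z^d$, which meets no block. By Step 1, the only triads, up to sign and order, are therefore
$$
P_j+P_j\to B_{j+1},\qquad P_j+G_j\to B_j. \tag{B.12}
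$$

**Step 3: amplitudes.** For $j\ge j_0$, let $\Pi_j=\prod_{j_0<i\le j}|P_i|/|G_i|$, and set $\Pi_{j_0-1}=0$. Each factor is at least $1$ and equals $1+O(i^{-2})$. So $\Pi_j$ increases to a limit $\Pi_\infty\ge1$, which is bounded uniformly in large $j_0$.

Define positive numbers $\alpha_j,\beta_{j+1}$ for $j\ge j_0$, and $\gamma_j$ for $j>j_0$, by
$$
\alpha_j=(2\rho^{2d})^{-j/3},\qquad2^j|B_{j+1}||P_j|\beta_{j+1}\alpha_j^2=\Pi_j,\qquad2|G_j|\alpha_j\gamma_j=|P_{j-1}|\alpha_{j-1}^2. \tag{B.13}
$$
For $j>j_0$, these relations imply
$$
|B_j|\beta_j\gamma_j=\frac{\Pi_{j-1}}{2^j|G_j|\alpha_j}=|B_{j+1}|\beta_{j+1}\alpha_j. \tag{B.14}
$$
Set
$$
\hat u_k(t)=\begin{cases}\alpha_j\mathrm e^{-\mathrm i2^jt},&k\in P_j,\\ \mathrm i\beta_j\mathrm e^{-\mathrm i2^jt},&k\in B_j,\\-\gamma_j,&k\in G_j,\end{cases}
$$
with $\hat u_{-k}=\overline{\hat u_k}$ and all other coefficients zero.

By (B.13), $\beta_j+\gamma_j\le Cj^{2d}\alpha_j$, with $C$ independent of $j_0$. The blocks of index $j$ thus have $H^s$ norm at most
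$$
Cj^{2d}\rho^{j(s+d/2)}\alpha_j=Cj^{2d}\big(\rho^{3s-d/2}/2\big)^{j/3}.
$$
This is summable by (B.10). So $u\in C(\mathbb R;H^s)$ is $2\pi$-periodic, and its norm tends to zero as $j_0\to\infty$. For large $j_0$ we therefore have $F(u)=u^3/3$ and $\mu=Ju+u^2$. The time frequencies cancel in each triad (B.12), so $V(u)$ is constant.

**Step 4: the symbol.** By (B.12), for $k\in P_j\cup B_j$ we have $\widehat{(u^2)}_k=\mathrm i\sigma_k\hat u_k$ with a real constant $\sigma_k$. We check that $\sigma_k\ge0$.

For $k\in B_j$, we have $k-G_j\subset P_j$. Hence, by (B.13),
$$
\begin{aligned}
\sigma_k\beta_j&=2|G_j|\alpha_j\gamma_j-|P_{j-1}\cap(k-P_{j-1})|\,\alpha_{j-1}^2\\
&=\big(|P_{j-1}|-|P_{j-1}\cap(k-P_{j-1})|\big)\alpha_{j-1}^2\ \ge0.
\end{aligned} \tag{B.15}
$$
For $k\in P_j$,
$$
\sigma_k\alpha_j=2|B_{j+1}\cap(k+P_j)|\,\beta_{j+1}\alpha_j-2|B_j\cap(k+G_j)|\,\beta_j\gamma_j, \tag{B.16}
$$
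where the last term is absent for $j=j_0$. If that term is nonzero, then $k\in B_j-G_j=p_j+\Box(w_j-v_{j+1})$. In this case $B_{j+1}\subset k+P_j$, and (B.14) gives $\sigma_k\ge0$.

Define
$$
\ell_k=\frac{\mathrm i2^j}{a_k+\mathrm i\sigma_k}\qquad(k\in P_j\cup B_j),
$$
with $\ell_{-k}=\overline{\ell_k}$ and $\ell_k=0$ elsewhere. Its real part is $2^j\sigma_k/(a_k^2+\sigma_k^2)\ge0$, so it is admissible. By (B.10), $|\ell_k|\le2^j/a_k\le C\langle k\rangle^m$.

On $P_j\cup B_j$ we have $\hat\mu_k=(a_k+\mathrm i\sigma_k)\hat u_k$, and so $-\ell_k\hat\mu_k=-\mathrm i2^j\hat u_k=\partial_t\hat u_k$. Outside these blocks and their negatives, both sides vanish. Thus $u$ satisfies (1.1) in every mode.

**Step 5: dissipation.** Let $T_j$ be the number of pairs in $P_j\times P_j$ whose sum lies in $B_{j+1}$. On $P_j\cup B_j$ we have $M_k|\hat\mu_k|^2=2^j\sigma_k|\hat u_k|^2$. Summing (B.15) and (B.16), and using (B.13)–(B.14), gives
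$$
\sum_{k\in B_{j+1}}M_k|\hat\mu_k|^2=2\Pi_j-2^{j+1}T_j\beta_{j+1}\alpha_j^2,
$$
$$
\sum_{k\in P_j}M_k|\hat\mu_k|^2=2^{j+1}T_j\beta_{j+1}\alpha_j^2-2\Pi_{j-1}.
$$
The sum over $j\ge j_0$ telescopes. Including the negative blocks, $\Psi(\mu(u))=4\Pi_\infty\in(0,\infty)$.

Hence $u$ is a solution in the sense of Definition 3.5, and it violates (4.1) at every $t>0$. Theorem 4.1 provides a solution with the same datum that satisfies (4.1). The two differ on every interval $[0,T]$. ∎

### B.6 Proof of Theorem 4.6

Choose $\nu>s$ and $\lambda\in(0,1)$ with $2\nu(2-\lambda)/\lambda-2s\le m$. This is possible because $m>0$. For $j\ge j_0$, put
$$
k_j=(2^j+1)\mathbf e_1,\qquad b_j=2^{-\nu j},\qquad\varepsilon_j=b_j^{2/\lambda}.
$$
For large $j_0$, let $c$ be the root near zero of $a_0c+c^2+2\sum_jb_j^2=0$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $1/2$ on $[2,\infty)$. Consider the curve
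$$
\varphi(\theta)=c+\theta+2\sum_jy_j(\theta)\cos(k_j\cdot x),\qquad y_j(\theta)=b_j\chi(\theta/\varepsilon_j),\qquad0\le\theta\le2\varepsilon_{j_0}.
$$
It is continuous in $H^s$, smooth for $\theta>0$, and uniformly small when $j_0$ is large. So $\mu=J\varphi+\varphi^2$ along it.

Each $k_j$ has odd first coordinate, so no sum or difference of two of them is another. Thus
$$
\hat\mu_{k_j}=(a_{k_j}+2c+2\theta)y_j,\qquad g(\theta):=-\hat\mu_0=2\sum_j\varepsilon_j^\lambda\big(1-\chi(\theta/\varepsilon_j)^2\big)-(a_0+2c+\theta)\theta.
$$
The sequence $\varepsilon_j$ is geometric. The last sum is therefore comparable to $\theta^\lambda$, with derivative $O(\theta^{\lambda-1})$, uniformly in $j_0$. For large $j_0$, it follows that $g\asymp\theta^\lambda$ and $|g'|\le C\theta^{\lambda-1}$ on $(0,2\varepsilon_{j_0}]$.

Define
$$
\psi_j(\theta)=-\frac{y_j'(\theta)\,g(\theta)}{y_j(\theta)\,(a_{k_j}+2c+2\theta)}\quad\text{on }[\varepsilon_j,2\varepsilon_j],
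$$
and $\psi_j=0$ elsewhere. These functions are smooth and nonnegative, and
$$
|\psi_j|+|\psi_j'|\le C2^{-2sj}\varepsilon_j^{\lambda-2}\le C2^{mj}.
$$
Set $\ell_0=1$, $\ell_{\pm k_j}(u)=\psi_j(\hat u_0-c)$, and $\ell_k=0$ otherwise. This symbol is admissible and satisfies (4.3).

By construction, $u=\varphi(\theta(t))$ solves (1.1) whenever $\dot\theta=g(\theta)$. With $\theta(0)=0$, this scalar equation has the solution $\theta\equiv0$. Since $\lambda<1$, it also has the increasing solution defined by $t=\int_0^\theta d\vartheta/g(\vartheta)$, up to the time $T$ at which $\theta=2\varepsilon_{j_0}$. Both resulting fields are continuous in $H^s$, and $C^1$ for $t>0$. The chain rule and continuity at $t=0$ give (4.2) for each. ∎
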